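\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The time lag of single snapshot inference in dynamic stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When links outlive the communities that created them, a partition inferred from one snapshot of a network may describe the past better than the present. Barucca, Lillo, Mazzarisi and Tantari predicted this lag by maximising an effective assortativity. We study it rigorously in their sparse model, by means of the Perron vector $\ph$ of an explicit operator on lags. For any number of groups and any degree above the Kesten--Stigum threshold, we compute the exact limiting correlation of a static path counting statistic with every past partition. For two groups just above the threshold, we find the optimal overlap at every lag to leading order. There the lag is unavoidable: every estimator of comparable accuracy has an overlap profile proportional to $\ph$. In the stationary regime the resulting lag is never smaller than the predicted one, and it grows like $(1-\xi)^{-1/3}$, rather than logarithmically, as the link persistence $\xi$ tends to one. In the same regime but at large degree, the present is the instant that can be recovered best. The optimal lag therefore depends on the degree.
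\end{abstract}

\maketitle

A snapshot of a temporal network contains links of different ages. If nodes change community while old links survive, the snapshot carries information on many partitions, and it is not clear which of them a detection method will return. We study this question in the Dynamic Stochastic Block Model (DSBM) of Barucca, Lillo, Mazzarisi and Tantari \cite{BLMT}, where labels persist with probability $\eta$ and links with probability $\xi$.

For static block models, the detectability transition predicted in \cite{DKMZ} was proved for two groups in \cite{MNS1,Mas,MNS2}. Detection above the Kesten--Stigum threshold was extended to finitely many node types in \cite{BLM}. For evolving communities, thresholds for a sequence of snapshots are studied in \cite{Gha,DCT,YLS}, and persistent links with fixed communities are treated in \cite{ADL}. The time lag was discovered in \cite{BLMT}. That paper computes the probability of a link given the labels $\tau$ steps earlier, regards the snapshot as a static block model with the corresponding assortativity, and predicts that inference selects the lag $\tau^\star$ at which this assortativity is largest. Its Lagged Snapshot Dynamic (LSD) algorithm shifts the inferred partitions by $\tau^\star$. The link probability is exact, but links are not independent given the labels at a single time, so the prediction is a heuristic supported by simulations. We know of no earlier rigorous determination of the lag.

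Here we keep the whole history of each node as its hidden variable. This leads to an eigenvector $\ph$ indexed by lags, whose peak $\tau^\circ$ replaces $\tau^\star$. Theorem \ref{th:path} shows that static path counting has lag exactly $\tau^\circ$, for every number of groups and every degree above the threshold. Theorem \ref{th:lag} compares $\tau^\circ$ with $\tau^\star$ in the stationary regime. Our main result, Theorem \ref{th:main}, concerns all estimators. For two groups near the transition it gives the optimal overlap at each lag, including the constant, and shows that no estimator of comparable accuracy escapes the lag. Theorem \ref{th:large} shows that, in the stationary regime, the optimal lag is zero at large degree.

Section \ref{sec:model} describes the model. Section \ref{sec:path} analyses path counting, and Section \ref{sec:lag} locates the lag. Sections \ref{sec:near} and \ref{sec:large} deal with optimal inference near the transition and at large degree. The methods we borrow are credited where they are used.

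\section{Definition of the model}\label{sec:model}

There are $N$ nodes and $k\ge2$ groups. The parameters $a,\xi,\eta\in(0,1)$ and the mean degree $\bar c$ are fixed as $N\to\infty$, and $\bar p=\bar c/N$. The labels $g_i^0$ are independent and uniform. At each step a label is kept with probability $\eta$, and is otherwise redrawn uniformly. At time $0$, two nodes with labels $b,b'$ are linked with probability $\bar p\,(1-a+ak\delta_{bb'})$. At each later step a pair keeps its state with probability $\xi$, and is otherwise redrawn by the same rule from the current labels. We observe the single adjacency matrix $A=A^t$, where $1\le t\le\infty$. The value $t=\infty$ denotes the stationary regime, in which $g^{t-s}$ stands for the labels $s$ steps before the snapshot.

The \emph{history} of node $i$ is $x_i=(x_{i,s})_s$, with $x_{i,s}=g_i^{t-s}$. Histories are independent, and their law $\mu$ is that of a stationary reversible Markov chain. It has full support in the compact space $\cX$ of label sequences. A pair was last redrawn $s$ steps ago with probability
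\[
w_s=(1-\xi)\xi^s\quad(0\le s<t),\qquad w_t=\xi^t\quad\text{if }t<\infty .
\]
Choose $e_1,\dots,e_k\in\mathbb R^{k-1}$ with $\ip{e_b}{e_{b'}}=k\delta_{bb'}-1$. Put $u(x)=(\sqrt{w_s}\,e_{x_s})_s$ and $u_i=u(x_i)$. Given all the histories, links are independent and have probabilities $\bar p\,\kappa(x_i,x_j)$, where
\begin{equation}\label{eq:kappa}
\kappa(x,y)=1+a\ip{u(x)}{u(y)}=1-a+ak\sum_sw_s\delta_{x_sy_s}\in[1-a,k].
\end{equation}
The vector $u$ has squared norm $k-1$, mean zero and covariance $\Sigma\otimes I_{k-1}$, with
\[
\Sigma_{sr}=\sqrt{w_sw_r}\,\eta^{|s-r|}.
\]
The operator $\Sigma$ is positive semidefinite, has trace one and has positive entries. By the Perron--Frobenius theorem its largest eigenvalue $\Lambda\le1$ is simple and has a positive unit eigenvector $v$. We denote the next eigenvalue by $\Lambda_2<\Lambda$ and define
\begin{equation}\label{eq:phi}
\gamma=\bar c\,a^2\Lambda^2,\qquad \ph_s=v_s\sqrt{\Lambda/w_s},\qquad\text{so that}\qquad \Lambda\ph_\tau=\sum_s\eta^{|\tau-s|}w_s\ph_s .
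\end{equation}
The Kesten--Stigum threshold of the kernel \eqref{eq:kappa} is $\gamma=1$. For $k=2$, $\ph_\tau$ is the correlation between $e_{x_\tau}$ and $\ip vu$, so $0<\ph_\tau\le1$. If $t=\infty$, then \eqref{eq:phi} gives $\ph_\tau\to0$. Thus $\ph$ attains its maximum, and $\tau^\circ$ denotes any maximiser.

In this notation the effective assortativity and the lag of \cite{BLMT} are
\begin{equation}\label{eq:aeff}
a^{(\tau)}=a\sum_sw_s\eta^{2|s-\tau|},\qquad \tau^\star=\operatorname*{argmax}_\tau a^{(\tau)} .
\end{equation}
We measure accuracy by the usual overlap, maximised over permutations $\pi$ of the groups:
\[
q(\hat g,g)=\max_\pi\frac{N^{-1}\sum_i\delta_{\hat g_i,\pi(g_i)}-1/k}{1-1/k}.
\]
The optimal overlap at lag $\tau$ is the supremum of $\E\,q(\hat g,g^{t-\tau})$ over all estimators $\hat g=\hat g(A)$, which may use the parameters. Its lower and upper limits as $N\to\infty$ are denoted by $\underline q_\tau$ and $\overline q_\tau$. Constants $C$ may depend on $k,a,\xi,\eta,t$, but never on $N$ or $\tau$.

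\section{Single snapshot inference by path counting}\label{sec:path}

Sums over self-avoiding paths detect static communities down to the Kesten--Stigum threshold \cite{Mas,MNS2,HS}. Let $Y_{ij}=(A_{ij}-\bar p)/\sqrt{\bar p}$. For $i\ne j$ set
\begin{equation}\label{eq:S}
S_{ij}=\sum_PY_P,\qquad Y_P=\prod_{e\in P}Y_e ,
\end{equation}
where $P$ runs over the self-avoiding paths of length $n$ from $i$ to $j$ in the complete graph. Set $S_{ii}=0$. We take $n=\lceil K\log N\rceil$ for any constant $K>1/\log\gamma$. Apart from this choice of length, the statistic ignores the dynamics.

\begin{theorem}\label{th:path}
Let $k\ge2$, $1\le t\le\infty$ and $\gamma>1$. Then, uniformly in $\tau$,
\[
\lim_{N\to\infty}\operatorname{Corr}\big(S_{12},\,\mathbf 1\{g_1^{t-\tau}=g_2^{t-\tau}\}\big)=\Big(1-\frac1\gamma\Big)\ph_\tau^2 .
\]
In particular, the limiting correlation is largest at lag $\tau^\circ$, whatever $k$ and $\bar c$ are.
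\end{theorem}

That linear methods select the leading eigenfunction of the kernel is known for finitely many types \cite{BLM}. We use the path counting of \cite{MNS2,HS}, which allows an infinite past and yields the exact constant needed in Section \ref{sec:near}.

\begin{proof}
Given the histories, the $Y_{ij}$ are independent, with
\[
\E[Y_{ij}\mid x]=\sqrt{\bar p}\,a\ip{u_i}{u_j},\qquad \E[Y_{ij}^2\mid x]=(1-2\bar p)\kappa(x_i,x_j)+\bar p .
\]
Take a chain of $l$ pairs from $i$ to $j$ and average over the histories of its interior nodes. If every pair carries a factor $Y$, the result is
\begin{equation}\label{eq:chain}
(\sqrt{\bar p}\,a)^l\ip{u_i}{(\Sigma\otimes I)^{l-1}u_j},
\end{equation}
which is at most $C(\gamma/N)^{l/2}$ in absolute value. If every pair carries $Y^2$, the result lies in $[0,k]$, because the second kernel is at most $k$ and has average $1-\bar p$ in either argument.

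By \eqref{eq:chain}, $\E S_{12}=0$. Let $b_s=\sqrt{w_s}\,\eta^{|s-\tau|}$. Then $\E[u(x)e_{x_\tau}^{\mathsf T}]=b\otimes I$, $|b|\le1$ and $\ip bv=\sqrt\Lambda\,\ph_\tau$. There are $(1+o(1))N^{n-1}$ paths. With $\Omega=(N^{n-2}\gamma^n)^{1/2}$ we obtain
\begin{equation}\label{eq:first}
\E\big[S_{12}\ip{e_{x_{1,\tau}}}{e_{x_{2,\tau}}}\big]
=(1+o(1))N^{n-1}(\sqrt{\bar p}\,a)^n(k-1)\ip b{\Sigma^{n-1}b}
=(k-1)\,\Omega\,(\ph_\tau^2+o(1)).
\end{equation}

For the second moment, let $P$ and $P'$ be two paths sharing $j$ pairs. An \emph{excursion} is a maximal subpath of $P'$ with no pair of $P$ and no interior node on $P$. If there are $r$ excursions, then $P'$ has $n-j-r$ nodes outside $P$.

If $r=0$, then $P'=P$. These terms contribute at most $N^{n-1}=o(\Omega^2)$, by the choice of $n$.

If $r=1$, the paths share an initial and a final segment, of total length $j\le n-2$, and the rest is a cycle of length $2(n-j)$. Averaging from the two ends inwards gives
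\[
\E Y_PY_{P'}=(1-\bar p)^j(k-1)\tr(\sqrt{\bar p}\,a\Sigma)^{2(n-j)} .
\]
For each $P$ there are $(1+o(1))(j+1)N^{n-j-1}$ such paths $P'$. The trace of $(\Sigma/\Lambda)^{2l}$ is bounded for $l\ge1$ and tends to $1$. By dominated convergence these terms contribute
\[
(1+o(1))(k-1)\,\Omega^2\sum_{j\ge0}(j+1)\gamma^{-j}=(1+o(1))(k-1)\,\Omega^2(1-1/\gamma)^{-2}.
\]

If $r\ge2$, cut $P\cup P'$ at the endpoints of the excursions. This gives at most $3r+1$ chains, each entirely shared or entirely unshared. Conditioning on the histories at their endpoints gives $|\E Y_PY_{P'}|\le C^r(\gamma/N)^{n-j}$. Given $P$, the path $P'$ is determined by the endpoints and lengths of its excursions and by its new nodes. There are at most $(n+1)^{3r}N^{n-j-r}$ choices. The total contribution is at most
\[
(n+1)N^{n-1}\gamma^n\sum_{r\ge2}\big(C(n+1)^3/N\big)^r=o(\Omega^2).
\]
The variable $\ip{e_{x_{1,\tau}}}{e_{x_{2,\tau}}}=k\mathbf 1\{x_{1,\tau}=x_{2,\tau}\}-1$ has variance $k-1$, and the theorem follows from \eqref{eq:first}.
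\end{proof}

As in \cite{HS}, the matrix $S$ can be approximated in polynomial time by colour coding \cite{AYZ}. Colour the nodes at random with $n+1$ colours. Keep in \eqref{eq:S} only the paths whose nodes have distinct colours, and divide by the probability of this event, which is at least $e^{-n-1}$. Dynamic programming computes the result in time $2^nN^{O(1)}$. Its mean given $A$ is $S_{ij}$, and its second moment is at most $e^{2n+2}\sum_{P,P'}|\E Y_PY_{P'}|\le Ce^{2n}\,\E S_{12}^2$. An average over $Ne^{2n}$ colourings therefore has relative mean square error $O(1/N)$.

\section{Comparison with the effective assortativity}\label{sec:lag}

According to \cite{BLMT}, a lag appears in the stationary regime when $\xi\eta^2>1-\xi$. The next result shows that $\tau^\circ$ is positive in a larger region and can be much larger than $\tau^\star$.

\begin{theorem}\label{th:lag}
Let $t=\infty$.
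\begin{enumerate}
\item[(i)] The sequence $\ph$ is unimodal, with one maximiser or two adjacent ones. Lag $0$ fails to be a maximiser if and only if $\Lambda>(1-\xi)(1+\eta)$.
\item[(ii)] If $a^{(\tau+1)}\ge a^{(\tau)}$, then $\ph_{\tau+1}>\ph_\tau$. Hence $\tau^\circ\ge\tau^\star$, and the open region $\Lambda>(1-\xi)(1+\eta)$ contains all $(\xi,\eta)$ with $\xi\eta^2\ge1-\xi$.
\item[(iii)] As $\xi\to1$ with $\eta$ fixed,
\[
\tau^\circ\sim(z_1'-z_1)\Big(\frac{\eta}{(1-\eta)^2(1-\xi)}\Big)^{1/3},\qquad\text{whereas}\qquad \tau^\star\sim\frac{\log(1-\xi)}{2\log\eta}.
\]
Here $z_1$ and $z_1'$ are the largest zeros of the Airy function $\mathrm{Ai}$ and of its derivative, so $z_1'-z_1=1.319\ldots$. Moreover $\ph_{\tau^\circ}/\ph_0$ is of order $(1-\xi)^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $w_s=0$ for $s<0$ and extend $\ph$ to $\mathbb Z$ by the last equation in \eqref{eq:phi}. Then $\ph_{-1}=\eta\ph_0$, $\ph_s\to0$ as $|s|\to\infty$, and
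\begin{equation}\label{eq:rec}
(1+\eta^2)\ph_s-\eta(\ph_{s-1}+\ph_{s+1})=(1-\eta^2)w_s\ph_s/\Lambda .
\end{equation}
Let $\lambda=\Lambda(1-\eta)/((1-\xi)(1+\eta))$. The rows of $\Sigma$ sum to at most $(1-\xi)(1+\eta)/(1-\eta)$, so $\lambda\le1$. For $s\ge0$, Eq.~\eqref{eq:rec} gives
\begin{equation}\label{eq:rec2}
\ph_{s+1}-2\ph_s+\ph_{s-1}=\frac{(1-\eta)^2}{\eta}\Big(1-\frac{\xi^s}\lambda\Big)\ph_s,\qquad
\ph_1-\ph_0=\frac{1-\eta}\eta\Big(1-\frac{1-\eta}\lambda\Big)\ph_0 .
\end{equation}

(i) Let $s_0$ be the largest $s$ with $\xi^s\ge\lambda$. The increments $\ph_{s+1}-\ph_s$ strictly decrease for $0\le s<s_0$. For $s\ge s_0$ they strictly increase to $0$, so they are negative. This proves unimodality and $\tau^\circ\le s_0$. By \eqref{eq:rec2}, $\ph_1>\ph_0$ if and only if $\lambda>1-\eta$.

(ii) Let $c_j=(w_{\tau+1+j}-w_{\tau-j})\eta^{2j}$ for $j\ge0$. These numbers are negative for $j\le\tau$ and positive for $j>\tau$. From \eqref{eq:aeff},
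\[
a^{(\tau+1)}-a^{(\tau)}=a(1-\eta^2)\sum_jc_j .
\]
Multiply \eqref{eq:rec} at $s=\tau+1+j$ by $\ph_{\tau-j}$, and subtract \eqref{eq:rec} at $s=\tau-j$ multiplied by $\ph_{\tau+1+j}$. The sum over $j\ge0$ telescopes to
\[
\eta(\ph_{\tau+1}^2-\ph_\tau^2)=\frac{1-\eta^2}\Lambda\sum_jc_jf_j,\qquad f_j=\eta^{-2j}\ph_{\tau+1+j}\,\ph_{\tau-j}.
\]
By \eqref{eq:phi}, $\ph_{s-1}\ge\eta\ph_s$ and $\ph_{s+1}>\eta\ph_s$, so $f_j$ is strictly increasing. Thus $\sum_jc_jf_j>f_\tau\sum_jc_j$, which proves the first claim. The others follow from (i).

(iii) Put $h=((1-\xi)(1-\eta)^2/\eta)^{1/3}$. Let $y_s=\sin(\pi hs)$ for $0\le s\le1/h$, and $y_s=0$ elsewhere. Then
\[
\sum_sy_sy_{s+j}=|y|^2-\frac12\sum_s(y_s-y_{s+j})^2\ge(1-Cj^2h^2)|y|^2 .
\]
The Rayleigh quotient of $\Sigma$ at $y$ therefore gives $\lambda\ge\xi^{1/h}(1-Ch^2)$. Hence $1-\lambda=O(h^2)$ and $s_0=O(1/h)$, with constants depending only on $\eta$.

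Pass to a subsequence along which $(1-\eta)^2(1-\lambda)/(\eta h^2)$ converges, say to $E$. Rescale $\ph$ so that $\ph_1-\ph_0=h$. By \eqref{eq:rec2}, $\ph_0\sim h/(1-\eta)$, and for bounded $hs$ the second difference of $\ph$ is $h^2(hs-E+o(1))\ph_s$. By convergence of the Euler scheme, $\ph_{\lfloor z/h\rfloor}$ tends locally uniformly to the solution of
\[
F''(z)=(z-E)F(z),\qquad F(0)=0,\quad F'(0)=1 .
\]
This solution is nonnegative on $[0,\infty)$. It is bounded there because $\tau^\circ\le s_0=O(1/h)$. So $F$ is a multiple of $\mathrm{Ai}(z-E)$, and $E=-z_1$. Its unique maximiser is $z_1'-z_1$, which proves the claims on $\tau^\circ$ and $\ph_{\tau^\circ}/\ph_0$.

Finally, for $\xi>\eta^2$, summing the geometric series shows that $\sum_jc_j>0$ if and only if $(\eta^2/\xi)^{\tau+1}>(1-\xi)(1+\eta^2)/(1-\xi\eta^2)$. This gives the asymptotics of $\tau^\star$.
\end{proof}

\section{Optimal inference near the detectability transition}\label{sec:near}

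One might expect the lag to be a defect of static methods, which an estimator aware of the dynamics could remove. Near the transition this is not so. In this section $k=2$. We fix $a,\xi,\eta,t$ and vary $\eps=\gamma-1$ through the degree. The critical degree is $c_*=(a\Lambda)^{-2}>1$. Let $G_l$ be the size of generation $l$ in a Galton--Watson tree with Poisson$(c_*)$ offspring, and set
\[
\mathcal W=\lim_{l\to\infty}G_l/c_*^l,\qquad \beta=\sqrt{2/\pi}\;\E\sqrt{\mathcal W}>0 .
\]

\begin{theorem}\label{th:main}
Let $k=2$ and $1\le t\le\infty$.
\begin{enumerate}
\item[(i)] As $\eps\downarrow0$, uniformly in $\tau$, both $\underline q_\tau$ and $\overline q_\tau$ equal
\[
\sqrt\eps\,\big(\beta\ph_\tau+o(1)\big).
\]
The signs of the leading eigenvector of $S$, or of its polynomial-time approximation, attain this value at all lags simultaneously.
\item[(ii)] There are $C,\eps_0>0$ such that, for $0<\eps\le\eps_0$, every estimator $\hat g$ and every $\tau$,
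\[
\limsup_{N\to\infty}\E\Big|q(\hat g,g^{t-\tau})-\frac{\ph_\tau}{\ph_0}\,q(\hat g,g^t)\Big|\le C\eps .
\]
\end{enumerate}
\end{theorem}

The error in (ii) is of smaller order than the optimal overlap. Thus any estimator whose mean overlap with the present is much larger than $\eps$ has its largest mean overlap at a maximiser of $\ph$. This includes the optimal estimator of the present partition.

We first show that the posterior means satisfy a cavity equation, then that they are small, and finally we solve the equation for small means. Labels are identified with $\pm1$. Then $u(x)=(\sqrt{w_s}x_s)_s$ is a unit vector in the compact convex set $\mathcal M=\{m:|m_s|\le\sqrt{w_s}\text{ for all }s\}$.

\subsection*{The cavity equation}
We reveal a few labels in order to factorise the posterior, following \cite{Mon,CKPZ}. Let $\ell=\lfloor\log N\rfloor$, let $\tilde x_j$ consist of the first $\ell$ coordinates of $x_j$ (all of them if $t<\ell$), and let $A'$ be the graph on $\{3,\dots,N\}$. Let $H(M)$ be the entropy of $\tilde x_3$ given $A'$ and the $\tilde x_j$ of the last $M$ nodes, which we call \emph{pinned}. The function $H$ is nonincreasing and takes values in $[0,\ell]$. Hence $H(M)-H(M+\ell)\le\ell^{-2}$ for some $M\le\ell^4$, which we fix.

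Let $\cO$ consist of $A$ and the pinned values, and let $\cO'$ consist of $A'$ and the pinned values. Take $\ell$ unpinned nodes of $A'$. By exchangeability and the chain rule, the expected relative entropy between the joint law of their $\tilde x_j$ given $\cO'$ and the product of its marginals is
\begin{equation}\label{eq:pin}
\sum_{j=0}^{\ell-1}\big(H(M)-H(M+j)\big)\le1/\ell .
\end{equation}

Put $m_i=\E[u_i\mid\cO]$ and $\nu_N=N^{-1}\sum_i\delta_{m_i}$. For a probability measure $\nu$ on $\mathcal M$, let $\E_0$ denote expectation over a Poisson$(\bar c)$ number of independent samples $m^1,m^2,\dots$ from $\nu$. Define
\[
L(x)=\prod_l\big(1+a\ip{u(x)}{m^l}\big),\qquad Z=\int L\,d\mu,\qquad U=\int uL\,d\mu,\qquad \cB\nu(f)=\E_0\big[Zf(U/Z)\big].
\]
For continuous $f$, the map $\nu\mapsto\cB\nu(f)$ is weakly continuous. A \emph{fixed point} is a probability measure $\nu$ with mean zero and $\cB\nu=\nu$.

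\begin{lemma}\label{lem:cav}
Every subsequential limit in law of $\nu_N$ is almost surely a fixed point. Moreover, $\E|\operatorname{Cov}(x_{1,\tau},x_{2,\tau}\mid\cO)|\to0$ for each $\tau$.
\end{lemma}

\begin{proof}
The mean of $\nu_N$ is $\E[\bar u\mid\cO]$, where $\bar u=N^{-1}\sum_ju_j$ tends to zero in $L^2$.

Let $\PP'$ be the law under which the pairs meeting $\{1,2\}$ are linked with probability $\bar p$, independently of everything else. Let $J_1,J_2$ be the neighbourhoods of nodes $1,2$. Under both laws their sizes are tight, and with high probability the two nodes are not adjacent. When they are not adjacent and the sizes are bounded,
\[
\frac{d\PP}{d\PP'}=\prod_{i=1,2}\Big(e^{-\bar ca\ip{u_i}{\bar u}+o(1)}\prod_{j\in J_i}\kappa(x_i,x_j)\Big).
\]
This density is bounded above and below, and the exponential factors tend to $1$ in probability.

Under $\PP'$, with high probability $J_1$ and $J_2$ are disjoint and avoid node $3$ and the pinned nodes. Condition on $\cO',J_1,J_2$. By \eqref{eq:pin} and Pinsker's inequality, the $\tilde x_j$ with $j\in\{3\}\cup J_1\cup J_2$ are independent up to $o(1)$ in expected total variation. They determine the corresponding $u_j$ up to $o(1)$. The histories $x_1,x_2$ are independent of the rest and have law $\mu$. Averaging over $x_j$ therefore replaces $\kappa(x_i,x_j)$ by $1+a\ip{u_i}{m_j'}$, where $m_j'=\E[u_j\mid\cO']$.

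Let $Z_i,U_i$ be computed from $(m'_j)_{j\in J_i}$. Bayes' formula gives the following under $\PP$, up to errors that vanish in probability:
\begin{enumerate}
\item[(a)] $m_3=m_3'$, $m_i=U_i/Z_i$ for $i=1,2$, and $\operatorname{Cov}(x_{1,\tau},x_{2,\tau}\mid\cO)=0$;
\item[(b)] given $\cO'$, the pair $(J_1,J_2)$ has density $Z_1Z_2$ with respect to its law under $\PP'$.
\end{enumerate}
Let $\nu_N'$ be the empirical law of the $m_j'$. Under $\PP'$ and given $\cO'$, the two lists $(m'_j)_{j\in J_i}$ are, up to $o(1)$ in total variation, independent samples from $\nu_N'$ of Poisson$(\bar c)$ size. So for continuous $f$,
\[
\E\prod_{i=1,2}\big(f(m_i)-\cB\nu_N'(f)\big)\to0 .
\]
By (a) and exchangeability, $N^{-1}\sum_{j\ge3}\E|m_j-m_j'|\to0$, so we may replace $\nu_N'$ by $\nu_N$. Exchangeability of the unpinned nodes then gives $\E(\nu_N(f)-\cB\nu_N(f))^2\to0$.
\end{proof}

\subsection*{The posterior means are small}
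Here we use the conditioned second moment method of \cite{BMNN}, together with a Gaussian bound for ferromagnets of the type proved in \cite{New}.

\begin{lemma}\label{lem:small}
For each $\rho_0>0$ there is $\eps_0>0$ such that, if $\gamma\le1+\eps_0$, every subsequential limit $\nu$ of $\nu_N$ satisfies $\int|m|^2d\nu\le\rho_0$ almost surely.
\end{lemma}

\begin{proof}
The law $\mu$ is a ferromagnetic Ising chain. For a summable $h\ne0$, let $\psi(h)=\log\int e^{\sum_sh_sx_s}d\mu$ and $h^+=(|h_s|)_s$. We claim that
\begin{equation}\label{eq:ghs}
\psi(h)\le\psi(h^+)<\frac12\sum_{s,r}|h_s||h_r|\,\eta^{|s-r|}.
\end{equation}
The first inequality holds because all mixed moments of $\mu$ are nonnegative. The GHS inequality \cite{GHS} states that, for a finite Ising ferromagnet, the third derivatives of $\psi$ are nonpositive at nonnegative fields. By truncation, $F(z)=\psi(zh^+)$ thus satisfies $F''(z)\le F''(0)$ for $z\ge0$. Hence $F(1)\le F''(0)/2$. Equality would make the analytic function $F$ quadratic, whereas it grows at most linearly. This proves \eqref{eq:ghs}.

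For a law $\pi$ on pairs $(x,x')$, write $Q(\pi)=\E_\pi[u(x)u(x')^{\mathsf T}]$. Suppose that both marginals are $\mu$ and that $Q(\pi)\ne0$. Then $m=\E_\pi[u(x)\mid x']$ is not identically zero. Apply the variational formula for relative entropy conditionally on $x'$, with $h_s=\sqrt{w_s}\,m_s/\Lambda$. The right side of \eqref{eq:ghs} is then at most $|m|^2/(2\Lambda)$, so
\begin{equation}\label{eq:ent}
\KL(\pi\|\mu\otimes\mu)\ge\E\Big[\frac{|m|^2}\Lambda-\psi(h)\Big]>\frac{\E|m|^2}{2\Lambda}\ge\frac{\|Q(\pi)\|_F^2}{2\Lambda^2}.
\end{equation}
The last step uses $|\E[m_su(x')]|^2\le\Lambda\,\E m_s^2$ for each $s$.

Let $\mathcal F_\delta$ be the closed set of laws $\pi$ with $\tr Q(\pi)\ge\rho_0$ whose marginals are within $\delta$ of $\mu$, in a metric for weak convergence. The space of laws is compact, $Q$ is continuous and $\KL$ is lower semicontinuous. By \eqref{eq:ent} there are therefore $\delta,\eps_0,\iota>0$ such that
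\begin{equation}\label{eq:gap}
\frac{\gamma}{2\Lambda^2}\|Q(\pi)\|_F^2-\KL(\pi\|\mu\otimes\mu)\le-\iota\qquad\text{for }\pi\in\mathcal F_\delta,\ \gamma\le1+\eps_0 .
\end{equation}

Let $\mathcal L(x)$ be the likelihood ratio of $A$, given all histories $x$, with respect to the Erd\H os--R\'enyi law of density $\bar p$. If $\hat\pi$ is the empirical law of the pairs $(x_i,x_i')$, then
\[
\E_{\rm ER}\,\mathcal L(x)\mathcal L(x')=\prod_{i<j}\Big(1+\frac{\bar pa^2}{1-\bar p}\ip{u_i}{u_j}\ip{u_i'}{u_j'}\Big)\le C\exp\Big(\frac{\gamma N}{2\Lambda^2}\|Q(\hat\pi)\|_F^2\Big).
\]
Now let $x$ be the true histories and let $x'$ be drawn from the posterior given $\cO$. The normalising constant of this posterior is the prior mean of $\mathcal L$ times the indicator of the pinned values. It is also the density of $\cO$ with respect to the Erd\H os--R\'enyi law times counting measure. It is therefore below $e^{-\sqrt N}$ with probability at most $2^{\ell^5}e^{-\sqrt N}$. Consequently
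\[
\PP(\hat\pi\in\mathcal F_\delta)\le o(1)+Ce^{\sqrt N}\,\E_{(\mu\otimes\mu)^{\otimes N}}\Big[\mathbf 1\{\hat\pi\in\mathcal F_\delta\}\,e^{\gamma N\|Q(\hat\pi)\|_F^2/(2\Lambda^2)}\Big].
\]
By Sanov's theorem and Varadhan's upper bound on closed sets \cite{DZ}, the exponential rate of the last expectation is at most the supremum over $\mathcal F_\delta$ of the left side of \eqref{eq:gap}. Hence $\PP(\hat\pi\in\mathcal F_\delta)\to0$.

Each of $x$ and $x'$ has the prior law, so both marginals of $\hat\pi$ tend to $\mu$. Thus $\tr Q(\hat\pi)<\rho_0$ with high probability. Since $\int|m|^2d\nu_N=\E[\tr Q(\hat\pi)\mid\cO]$ and $|\tr Q|\le1$, the lemma follows.
\end{proof}

For $\gamma\le1$ the number $\rho_0$ is arbitrary, and the two lemmas give $\overline q_\tau=0$. This is why we call $\gamma=1$ the transition.

\subsection*{Small fixed points}
We expand the cavity equation in the manner of \cite{Sly}. The analogous near-critical problem for a scalar spin on a regular tree is studied in \cite{GRP,YPo}. For $m\in\mathcal M$ define two linear functions $y$ and $r_\tau$ by
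\begin{equation}\label{eq:dec}
y(m)=\frac{\ip vm}{\sqrt{\Lambda\eps}},\qquad \frac{m_\tau}{\sqrt{w_\tau}}=\sqrt\eps\,\ph_\tau\,y(m)+r_\tau(m).
\end{equation}

\begin{lemma}\label{lem:fix}
There is $\rho_0>0$ such that, for small $\eps>0$, every fixed point $\nu\ne\delta_0$ with $\int|m|^2d\nu\le\rho_0$ satisfies
\[
\int r_\tau^2\,d\nu\le C\eps^2,\qquad\int y^2d\nu=1+o(1),\qquad\int|y|\,d\nu=\beta+o(1).
\]
The estimates are uniform in $\nu$ and $\tau$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Write $Q=\int mm^{\mathsf T}d\nu$, $\rho=\tr Q$, $\alpha=\ip v{Qv}$ and $\rho_4=\int|m|^4d\nu$. Let $x^1,x^2,\dots$ be independent with law $\mu$, and let $u^j=u(x^j)$. Since $\nu$ has mean zero, for each $T\subseteq\{1,\dots,5\}$,
\[
\E_0\prod_{j\in T}L(x^j)=\exp\sum_{I\subseteq T,\ |I|\ge2}\theta_I,\qquad \theta_I=\bar ca^{|I|}\int\prod_{j\in I}\ip{u^j}m\,d\nu .
\]
We have $|\theta_I|\le C\rho$, and $|\theta_I|\le C\rho_4$ if $|I|\ge4$.

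To compute moments of $U$ and $Z$, assign one index $j$ to each factor, expand the exponential in monomials in the $\theta_I$, and average over the $x^j$. The law $\mu$ is invariant under $x\mapsto-x$. So in a surviving monomial the index of a factor $U$ occurs an odd number of times, and that of a factor $Z$ an even number of times. The index of a factor $Z-1$ occurs a positive even number of times. Listing the surviving monomials of low degree gives, with operator errors in trace norm,
\begin{align}
\E_0\,UU^{\mathsf T}&=\bar ca^2\,\Sigma Q\Sigma+O(\rho^3)&&(\text{from }\theta_{12}),\label{eq:m1}\\
\E_0\,UU^{\mathsf T}(Z-1)&=(\bar ca^2)^2\,\Sigma Q\Sigma Q\Sigma+O(\rho^3)&&(\text{from }\theta_{13}\theta_{23}),\label{eq:m2}\\
\E_0|U|^4&=\bar ca^4\textstyle\int|\Sigma m|^4d\nu+O(\rho^2)&&(\text{from }\theta_{1234}),\label{eq:m3}\\
\E_0(Z-1)^2&=O(\rho^2),\qquad \E_0\,Z(Z-1)^4=O(\rho_4^2+\rho^3).\label{eq:m4}
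\end{align}

\emph{Fourth moment.} Fix $z\in(0,1)$ with $a^2<z^3$. Since $|U|\le Z$, splitting according to whether $Z\ge z$ gives
\[
\rho_4=\E_0\frac{|U|^4}{Z^3}\le z^{-3}\E_0|U|^4+C\,\E_0(Z-1)^2\le z^{-3}\gamma a^2\rho_4+O(\rho^2).
\]
For small $\eps$ this implies $\rho_4=O(\rho^2)$.

\emph{Second moment.} In $Q=\E_0[UU^{\mathsf T}/Z]$ substitute $1/Z=1-(Z-1)+(Z-1)^2/Z$. By Cauchy--Schwarz and \eqref{eq:m4}, the last term contributes at most $(\rho_4\,\E_0Z(Z-1)^4)^{1/2}=O(\rho^{5/2})$. Hence
\begin{equation}\label{eq:Q}
Q=\frac\gamma{\Lambda^2}\Sigma Q\Sigma-\frac{\gamma^2}{\Lambda^4}\Sigma Q\Sigma Q\Sigma+O(\rho^{5/2}).
\end{equation}
Taking the trace over the orthogonal complement of $v$ gives $\rho-\alpha\le\gamma(\Lambda_2/\Lambda)^2(\rho-\alpha)+O(\rho^2)$. Thus $\rho-\alpha=O(\rho^2)$, and $Q=\alpha vv^{\mathsf T}+O(\rho^{3/2})$. The component of \eqref{eq:Q} along $v$ now reads
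\[
\alpha=\gamma\alpha-\gamma^2\alpha^2/\Lambda+O(\rho^{5/2}).
\]
For $\rho_0$ small we have $\alpha\ge\rho/2>0$, so $\Lambda\eps=\gamma^2\alpha\,(1+O(\sqrt\rho))$. It follows that $\rho=O(\eps)$ and $\alpha=\Lambda\eps(1+o(1))$. This is the second claim.

\emph{Remainder.} We have $|r_\tau|\le1+\Lambda^{-1/2}$ on $\mathcal M$, and the linear function $r_\tau$ vanishes at $v$. Hence $b=\int r_\tau(u)\,u\,d\mu$ is bounded uniformly in $\tau$, and $\ip bv=\Lambda r_\tau(v)=0$. Splitting according to whether $Z\ge1/2$, and expanding as for \eqref{eq:m1},
\[
\int r_\tau^2d\nu\le2\,\E_0\,r_\tau(U)^2+C\,\E_0(Z-1)^2\le2\bar ca^2\ip b{Qb}+O(\rho^2)=O(\rho^2).
\]
This is the first claim.

\emph{Limit law.} Let $V=a\Lambda\sum_l\ip v{m^l}$. The moment formulas for Poisson sums give $\E_0V^2=\E_0[V\ip vU]=\gamma\alpha$. By \eqref{eq:m1}, $\E_0(\ip vU-V)^2=O(\eps^3)$. Also $Z\to1$ in $L^2$ as $\eps\downarrow0$.

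Under $\nu$, the variable $y$ has mean zero, variance $1+o(1)$ and bounded fourth moment. Any limit $Y$ in law as $\eps\downarrow0$ thus has mean zero and variance one. By the fixed point equation, it is distributed as $c_*^{-1/2}$ times the sum of a Poisson$(c_*)$ number of independent copies of itself. Iterating, $Y$ is distributed as $c_*^{-l/2}\sum_{j\le G_l}Y_j$ for every $l$. By the central limit theorem, $Y$ is $\sqrt{\mathcal W}$ times an independent standard Gaussian. So $\E|Y|=\beta$, and the third claim follows by uniform integrability.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}
Below, $o(1)$ refers to the limit $N\to\infty$ followed by $\eps\downarrow0$. Let $y_i=y(m_i)$, and let $\mathbf y$ be the vector of the $y_i$. By Lemmas \ref{lem:cav} and \ref{lem:small}, every limit of $\nu_N$ is either $\delta_0$ or a fixed point as in Lemma \ref{lem:fix}.

Let $\hat g\in\{\pm1\}^N$ be any estimator, so that $q(\hat g,g^{t-\tau})=|N^{-1}\sum_i\hat g_ix_{i,\tau}|$. The conditional variance of this average given $\cO$ vanishes as $N\to\infty$, by Lemma \ref{lem:cav}. Its conditional mean is given by \eqref{eq:dec}. Hence Lemma \ref{lem:fix} yields
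\begin{equation}\label{eq:key}
\limsup_{N\to\infty}\E\Big(\frac1N\sum_i\hat g_ix_{i,\tau}-\sqrt\eps\,\ph_\tau\,\frac1N\sum_i\hat g_iy_i\Big)^2\le C\eps^2 .
\end{equation}
Comparing lags $\tau$ and $0$ proves (ii). Since $\E N^{-1}\sum_i|y_i|\le\beta+o(1)$, Eq.~\eqref{eq:key} also gives the upper bound in (i).

For the lower bound let $\tilde S=S/(\E S_{12}^2)^{1/2}$. By Theorem \ref{th:path},
\[
N^{-2}\sum_{i,j}\E[\tilde S_{ij}x_{i,0}x_{j,0}]\to\eps\ph_0^2/\gamma .
\]
Condition on $\cO$. By Lemma \ref{lem:cav}, Lemma \ref{lem:fix} and Cauchy--Schwarz, we may replace $x_{i,0}x_{j,0}$ by $\eps\ph_0^2y_iy_j$ at a limiting cost $O(\eps^{3/2})$. Therefore $N^{-2}\,\E\ip{\mathbf y}{\tilde S\mathbf y}=1+o(1)$. We also have $N^{-2}\E\|\tilde S\|_F^2\to1$ and $N^{-2}\E|\mathbf y|^4\le1+o(1)$. Together these give
\begin{equation}\label{eq:rank}
N^{-2}\,\E\|\tilde S-\mathbf y\mathbf y^{\mathsf T}\|_F^2=o(1),\qquad N^{-2}\,\E|\mathbf y|^4=1+o(1).
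\end{equation}
The second relation shows that the limit $\delta_0$ has probability $o(1)$. So with probability $1-o(1)$ we have $|\mathbf y|^2=(1+o(1))N$ and $\sum_i|y_i|=(\beta+o(1))N$.

Let $\hat{\mathbf y}$ be a leading eigenvector of $S$, of norm $\sqrt N$. By \eqref{eq:rank} and the standard perturbation bound for a simple eigenvalue, $|\hat{\mathbf y}-\mathbf y|=o(\sqrt N)$ with probability $1-o(1)$, after a global change of sign that does not affect the overlap. For $\hat g_i=\operatorname{sign}\hat y_i$ we have $|y_i|-\hat g_iy_i\le2|\hat y_i-y_i|$. Hence $\E|N^{-1}\sum_i\hat g_iy_i|\ge\beta-o(1)$, and \eqref{eq:key} completes the proof. The colour coding approximation also satisfies \eqref{eq:rank}, so the same argument applies to it. \qed

\section{Optimal inference at large degree}\label{sec:large}

The lag of path counting does not change with the degree. We now show that the optimal lag does. Let $t=\infty$ and $k\ge2$. For two histories define the Chernoff--Hellinger divergence \cite{AS}
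\[
D(x,y)=\max_{0\le\theta\le1}\int d_\theta\big(\kappa(x,h),\kappa(y,h)\big)\,\mu(dh),\qquad d_\theta(p,p')=(1-\theta)p+\theta p'-p^{1-\theta}p'^{\,\theta}.
\]
If $D(x,y)=0$, then $\kappa(x,h)=\kappa(y,h)$ for all $h$, and taking $h=x$ gives $x=y$. By compactness, $D_0=\min\{D(x,y):x_0\ne y_0\}$ is positive.

\begin{theorem}\label{th:large}
Let $t=\infty$ and $k\ge2$. As $\bar c\to\infty$,
\[
1-\underline q_0\le e^{-(1-o(1))\bar cD_0},\qquad \inf_{\tau\ge1}\,(1-\overline q_\tau)\ge e^{-(\xi+o(1))\bar cD_0}.
\]
In particular, $\underline q_0>\sup_{\tau\ge1}\overline q_\tau$ for all sufficiently large $\bar c$.
\end{theorem}

For finitely many well separated types, error exponents of this kind are known \cite{YP,GMZZ}, and we use the leave-one-out refinement of \cite{GMZZ}. Here the types form a Cantor set, and we must also identify which coordinate is the present. The next lemma does this.

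Give $\cX$ the metric $d(x,y)=\sum_sw_s\mathbf 1\{x_s\ne y_s\}$, so that $\kappa=1-a+ak(1-d)$. A \emph{relabelling} of $\cX$ applies a separate permutation of the groups to each coordinate, and it preserves $\kappa$. For $x\in\cX^N$ let $K(x)$ be the matrix $(\kappa(x_i,x_j))$. Put $\|M\|_\square=N^{-2}\max\{\ip f{Mf'}:f,f'\in[-1,1]^N\}$.

\begin{lemma}\label{lem:rigid}
For each $\delta>0$ there is $\delta'>0$ with the following property. Let $x,z\in\cX^N$. If the empirical law of $x$ is within $\delta'$ of $\mu$ and $\|K(x)-K(z)\|_\square\le\delta'$, then $N^{-1}\sum_id(z_i,\pi x_i)\le\delta$ for some relabelling $\pi$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\delta'\to0$ for which the empirical laws of $(x_i,z_i)$ converge to a law $\lambda$ with first marginal $\mu$. Testing against products of continuous functions shows that $d(x,x')=d(z,z')$ for all $(x,z)$ and $(x',z')$ in the support of $\lambda$. This support projects onto $\cX$, so it is the graph of an isometry $\Phi:\cX\to\cX$. An isometry of a compact metric space into itself is onto.

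Two distinct histories $x,x'$ differ in exactly one coordinate if and only if no third history $x''$ satisfies $d(x,x'')+d(x'',x')=d(x,x')$. Their distance then identifies that coordinate, because the $w_s$ are distinct. So changing $x_s$ changes $\Phi(x)_s$ and no other coordinate of $\Phi(x)$. By continuity, $\Phi$ is a relabelling. But then $N^{-1}\sum_id(z_i,\Phi(x_i))\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:large}]
Fix a small $\delta>0$ and an integer $l$ with $\xi^l\le\delta$.

\emph{The present.} Bernstein's inequality and a union bound over the $4^N$ pairs of sign vectors give $\|A/\bar p-K(x)\|_\square\le C/\sqrt{\bar c}$ with high probability, for $\bar c\ge1$. Let $z$ minimise $\|A/\bar p-K(z)\|_\square$, up to an error $1/N$. If $\bar c$ is large, then with high probability $z$ satisfies the conclusion of Lemma \ref{lem:rigid}.

For each node $i$, compute such an estimate $(z_j)_{j\ne i}$ from the graph without $i$. Choose one candidate history for each of the $k^l$ prefixes of length $l$, and select the candidate $y$ that maximises
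\[
\sum_{j\ne i}\big(A_{ij}\log\kappa(y,z_j)-\bar p\,\kappa(y,z_j)\big).
\]
In the analysis we may relabel the $z_j$ and the candidates so that $\pi$ is the identity. Let $x^\circ$ be the candidate with the same prefix as $x_i$, and let $y$ be a candidate with $y_0\ne x_{i,0}$. Put $p_j=\kappa(x^\circ,z_j)$ and $p_j'=\kappa(y,z_j)$. Condition on all histories and on the graph without $i$. By the exponential Markov inequality, the probability that $y$ scores at least as well as $x^\circ$ is at most
\[
\exp\Big(\bar p\sum_{j\ne i}\Big[\kappa(x_i,x_j)\big((p_j'/p_j)^\theta-1\big)-\theta(p_j'-p_j)\Big]\Big).
\]
The bracket is a Lipschitz function of the three values of $\kappa$. Replacing $z_j$ by $x_j$ and $x_i$ by $x^\circ$ thus changes the exponent by at most $C\bar c\delta$, and turns the bracket into $-d_\theta(\kappa(x^\circ,x_j),\kappa(y,x_j))$. The empirical law of the $x_j$ tends to $\mu$. Optimising $\theta$ and summing over $y$, the present label of $i$ is wrong with limiting probability at most $k^le^{-\bar c(D_0-C\delta)}$.

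It remains to express the $N$ answers with common group names. Permute the names in run $i$ so that its labels $z_{j,0}$ agree best with those of the estimate from the full graph. Up to names, each of these two partitions misclassifies at most $\delta N/w_0$ nodes, and every group has $(1/k+o(1))N$ nodes. For small $\delta$ the matching is therefore correct with high probability. Since $\delta$ is arbitrary, the first bound follows.

\emph{The past.} An estimator that misclassifies a fraction $f$ of the nodes misjudges, for at most a fraction $2f$ of the pairs, whether the two nodes share a group. By exchangeability, it suffices to bound from below the error probability in guessing $\mathbf 1\{x_{1,\tau}=x_{2,\tau}\}$.

Let $x,y$ attain $D_0$. Reveal all labels except those of node $1$ at lags $\tau,\dots,\tau+l-1$. Let $x'$ and $y'$ be the histories obtained by filling this gap with the first $l$ labels of $x$ and of $y$. Each has conditional prior probability at least $((1-\eta)/k)^{l+1}$. Let $T$ delete the first $\tau$ coordinates. Then
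\[
\kappa(x',h)=\kappa_0(h)+\xi^\tau\kappa(Tx',Th),\qquad\kappa(y',h)=\kappa_0(h)+\xi^\tau\kappa(Ty',Th),
\]
with the same $\kappa_0(h)>0$. The function $d_\theta$ is convex and homogeneous of degree one, hence subadditive, and it vanishes on the diagonal. Since $T$ preserves $\mu$, for every $\tau\ge1$,
\begin{equation}\label{eq:shift}
D(x',y')\le\xi^\tau D(Tx',Ty')\le\xi D_0+C\delta .
\end{equation}

Let $P_1,P_2$ be the laws of $(x_j,A_{1j})$ when $x_1=x'$ and when $x_1=y'$. We use the tilting argument of \cite{SGB}. Let $\theta\in(0,1)$ minimise $\zeta=\int dP_1^{1-\theta}dP_2^\theta$. Then $\zeta\ge1-\bar pD(x',y')-C\bar p^2$. Under the tilted law $\zeta^{-1}dP_1^{1-\theta}dP_2^\theta$, the log-likelihood ratio has mean zero and variance at most $C\bar p$. Since $\min(p,p')\ge p^{1-\theta}p'^{\,\theta}e^{-|\log(p'/p)|}$, Chebyshev's inequality gives, for the nodes $j\ge3$,
\[
\int\min\big(dP_1^{\otimes(N-2)},dP_2^{\otimes(N-2)}\big)\ge\tfrac12\,\zeta^{N-2}e^{-C\sqrt{\bar c}} .
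\]
For node $2$, the measure $\min(P_1,P_2)$ gives mass at least $(1-k\bar p)/k$ to the event $x_{2,\tau}=x_0$. On this event the two hypotheses require opposite answers. By \eqref{eq:shift}, the limiting error probability is at least
\[
\frac1{2k}\Big(\frac{1-\eta}k\Big)^{l+1}\exp\big(-\bar c\,(\xi D_0+C\delta)-C\sqrt{\bar c}\,\big),
\]
uniformly in $\tau\ge1$. This proves the second bound.
\end{proof}

\section{Conclusions}

For two groups near the detectability transition, the time lag is a property of the data and not of the method. The optimal overlap at lag $\tau$ is $\beta\ph_\tau\sqrt{\gamma-1}$ to leading order, a static algorithm attains it, and every estimator of comparable accuracy has the same profile. For path counting the lag is $\tau^\circ$ for any number of groups and any degree above the threshold. An LSD procedure built on that statistic should therefore shift by $\tau^\circ$, which in the stationary regime can exceed $\tau^\star$ by an unbounded factor.

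For two groups in the stationary regime with $\Lambda>(1-\xi)(1+\eta)$, the optimal lag is positive near the transition and zero at large degree. No formula in $\xi$ and $\eta$ alone can describe it. We have not determined the optimal lag at intermediate degrees, or near the transition when $k\ge3$. Nor have we analysed the static belief propagation used in the simulations of \cite{BLMT}, beyond what Theorem \ref{th:main}(ii) says about all estimators. It would be interesting to know whether the optimal lag decreases monotonically with the degree.

\end{document}
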